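\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\wro}{WR-Online\xspace}
\newcommand{\wrt}{WR-Track\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Dc}{\Delta^{c}_{\min}}
\newcommand{\Dx}{\Delta^{\xi}_{\min}}

\title{WISERouter Revisited: A Correction and a Short Proof\\ of the End-to-End Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Routing queries among large language models (LLMs) under a workload budget is a constrained contextual bandit problem with unknown rewards and costs. Li, Gao and Lakshmanan state that their algorithm \wro has regret $O(\log T)$ at non-boundary budgets and $O(\sqrt T)$ at boundary budgets. We show that (i) this theorem is false as printed: on an instance with one context and three models, the regret is $\Omega(\sqrt T)$ and $\Omega(T^{2/3})$ respectively, for every exploration length; and (ii) both claimed rates hold once one line of the algorithm is changed, so that it keeps recording the costs it pays. The exploration condition keeps its form and its numerical constants, with two corrections that we show are necessary. Our proof is short and self-contained, and it gives both rates at once. It combines one application of linear programming duality with Hardy's inequality, used with exponent $2$ for $\log T$ and exponent $1$ for $\sqrt T$.
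\end{abstract}

\section{Introduction}

An LLM router sends each incoming query to one of several models that differ in quality and price. When one budget covers the whole workload, the router must learn which models are worth paying for while pacing its spending. \citet{wise} propose \wro for this task. It explores for $\epsilon(T)$ rounds, freezes its estimates, and then runs the Adaptive Linear Programming (ALP) policy of \citet{alp}. Their main result \cite[Theorem~5.3]{wise} asserts that if $\epsilon(T)$ exceeds an explicit threshold of order $\log T$, the regret is $O(\log T)$ in non-boundary cases and $O(\sqrt T)$ in boundary cases. The argument for it has two limitations.

First, it \emph{depends on a long analysis of ALP}. Actions are pruned, the linear program is transformed and solved explicitly, a tail bound is imported for the remaining budget, and the two cases are treated separately.

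Second, it \emph{assumes that a correct ranking suffices}. The ranking of reward--cost ratios determines which actions ALP mixes. The mixing probabilities, however, depend on the values of the costs. A cost estimated from $O(\log T)$ samples is off by about $1/\sqrt{\log T}$, and \wro repeats that error in every round. We therefore ask: \emph{(1) For which algorithm do the claimed rates hold? (2) Can they be proved without the machinery behind ALP?}

The printed theorem is false, so we do not prove it. We prove its two conclusions for \wrt, which differs from \wro only in continuing to record observed costs after exploration. The statement needs two further corrections, even for deterministic costs. The exploration length needs an upper bound as well as a lower bound, and the ratio gap must include the distance of each nonzero ratio from zero. Table~\ref{tab:rates} summarizes the results.

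\begin{table}[ht]
\centering
\caption{Regret with exploration length $\epsilon=\epsilon(T)$. Upper bounds assume condition~\eqref{eq:eps}, and the last two rows take $\epsilon=\Theta(\log T)$.}
\label{tab:rates}
\begin{tabular}{lcc}
\toprule
 & Non-boundary & Boundary\\
\midrule
\wro, instance of Proposition~\ref{prop:false} & $\Omega(\epsilon+T/\epsilon)$ & $\Omega(\epsilon+T/\sqrt\epsilon)$\\
\wro, unknown deterministic costs & $O(\log T)$ & $O(\sqrt T)$\\
\wrt, unknown random costs (Theorem~\ref{thm:main}) & $O(\log T)$ & $O(\sqrt T)$\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are: (i) We give one short proof of both rates for \wrt, for any numbers of contexts and models and any fixed budget rate. It uses no explicit solution of the linear program, no stopping time, no tail bound on the budget, and no earlier regret theorem. It also allows tied ratios. (ii) We justify each departure from the printed theorem by a counterexample. (iii) We determine the rates that the unmodified \wro does achieve.

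\section{Related Work}

We refer to \citet{wise} for the literature on LLM selection, and discuss the two lines of work on which our proof draws.

\noindent\textbf{Constrained Contextual Bandits.}
\citet{alp} introduce ALP, its $\epsilon$-first version for known costs, and the distinction between boundary and non-boundary budgets. The idea that exploration need only recover a ranking is theirs. \citet{wise} extend the ranking argument to estimated costs; our Lemma~\ref{lem:explore} and the first half of the proof of Lemma~\ref{lem:round} rework that argument. For bandits with knapsacks without contexts, \citet{fj} and \citet{lsy} prove logarithmic regret under non-degeneracy assumptions. The second phase of \cite{lsy} already debits observed costs and keeps updating its estimates, so our repair is not a new algorithmic idea. \citet{chen} analyze re-solving with contexts and updated estimates when the learner observes a random factor shared by all actions. With partial feedback they obtain $O(\log T)$ regret for a unique non-degenerate optimum and $O(\sqrt T\log T)$ in general. \citet{xu} obtains $O(\log^3T)$ with known consumption and linear rewards.

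\noindent\textbf{Analysis of Re-Solving Policies.}
Writing the average remaining budget as a sum of past deviations, each divided by the time then remaining, is standard in revenue management \cite{jk,jasin}. A virtual process that continues such a recursion after the policy has departed from it appears in \citet{ao}. The usual next step is to bound the time at which the process leaves a region where the optimal basis is stable \cite{jk,lsy,chen}. We replace that step with a one-sided comparison valid in every round, and with the dual form of Hardy's inequality \cite[Theorem~331]{hlp}. Summing estimation errors by the number of plays of each action is a standard bandit technique.

\section{Preliminaries}

\subsection{Routing as a Constrained Contextual Bandit}

We use the model of \cite{wise}. There are $T\ge2$ rounds and a budget $B=\rho T$, where $\rho\in(0,1]$ is fixed. Contexts $X_t\in\{1,\dots,J\}$ are i.i.d.\ with known probabilities $\pi_j\ge\pi_{\min}>0$. After seeing $X_t$, the router takes an action $A_t\in\{0,\dots,K\}$ and receives a reward $Y_t$ at a cost $S_t$. Each pair $(j,k)$ has its own i.i.d.\ sequence of outcomes in $[0,1]^2$, with unknown mean $(u_{j,k},c_{j,k})$, and its $i$-th play reveals the $i$-th outcome. These sequences are independent of one another and of the contexts. The null action $0$ is known to have zero reward and zero cost. As in \cite{wise}, the mean costs $c_{j,0},\dots,c_{j,K}$ are distinct for each $j$.

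The regret is $R(T,B)=U^*(T,B)-\E\sum_tY_t$. Here $U^*(T,B)$ is the largest expected reward of a policy that knows the statistics and satisfies $\E\sum_tS_t\le B$. Implicit constants may depend on the instance and on $\rho$, but not on $T$ or on the exploration length.

\subsection{Adaptive Linear Programming}

A \emph{plan} $p$ gives a distribution $p_{j,\cdot}$ on $\{0,\dots,K\}$ for each context. Write $\ip pa=\sum_{j,k}\pi_jp_{j,k}a_{j,k}$. With budget $b$ and $\tau$ rounds left, ALP follows an optimal plan of
\[
\mathrm{LP}(x):\qquad \max_p\ \ip pu\quad\text{subject to}\quad\ip pc\le x
\]
at $x=b/\tau$. Define
\[
\xi_{j,k,l}=\frac{u_{j,k}-u_{j,l}}{c_{j,k}-c_{j,l}}\quad(k\ne l),\qquad
\Xi=\{0\}\cup\{\xi_{j,k,l}\},\qquad
h(\lambda)=\sum_j\pi_j\max_k\,(u_{j,k}-\lambda c_{j,k}).
\]
By linear programming duality, for $x\ge0$ the value of $\mathrm{LP}(x)$ is $\min_{\lambda\ge0}\{\lambda x+h(\lambda)\}$. The function $h$ is nonnegative and piecewise linear with breakpoints in $\Xi$, so this value equals
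\begin{equation}\label{eq:dual}
v(x):=\min_{\lambda\in\Xi,\ \lambda\ge0}\{\lambda x+h(\lambda)\}.
\end{equation}
Complementary slackness says that, for any optimal $p$ and any minimizer $\lambda$, the plan $p$ uses only actions maximizing $u_{j,k}-\lambda c_{j,k}$, and $\lambda\ip pc=\lambda x$.

We use \eqref{eq:dual} to define $v$ on all of $\mathbb R$. It is nondecreasing, concave and piecewise linear, with $v(0)=0$ and $v\le1$. We call $\rho$ \emph{non-boundary} if $v$ is affine near $\rho$, and \emph{boundary} otherwise. Budgets that are non-boundary in the sense of \cite{wise} avoid the switching points of the greedy solution, so they are non-boundary here too.

\section{Our Method}

Algorithm~\ref{alg} shows both policies, with $\epsilon=\epsilon(T)$. \wro is Algorithm~2 of \cite{wise}. In exploitation it subtracts a frozen estimate from the budget. \wrt instead handles costs exactly as it did during exploration. Ties between optimal plans may be broken by any rule that depends only on earlier rounds. Once $b\le0$, all remaining actions are null.

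\begin{algorithm}[ht]
\caption{\wro and \wrt}
\label{alg}
\begin{algorithmic}[1]
\STATE $b\gets B$; $\bar u_{j,k},\bar c_{j,k}\gets0$ for all $j,k$
\FOR{$t=1,\dots,\epsilon$, while $b>0$}
\STATE Observe $j=X_t$; play a model $k\ge1$ least played in context $j$, breaking ties at random
\STATE Add $Y_t$ to the sample mean $\bar u_{j,k}$
\STATE $b\gets b-S_t$; add $S_t$ to the sample mean $\bar c_{j,k}$
\ENDFOR
\FOR{$t=\epsilon+1,\dots,T$, while $b>0$}
\STATE Let $p$ solve $\mathrm{LP}(b/(T-t+1))$ with $(\bar u,\bar c)$ in place of $(u,c)$
\STATE Observe $j=X_t$; play $k\sim p_{j,\cdot}$
\STATE \textbf{\wro:} $b\gets b-\bar c_{j,k}$ \qquad \textbf{\wrt:} execute line 5
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Feedback and budget.}
\wrt needs no quality scores after exploration. It needs only the costs, which \cite{wise} already takes to be visible after each call. It spends less than $B+1$ on every sample path. Starting from $b=B-1$ keeps the spending below $B$ and changes only constants in the proof.

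\section{Regret Analysis for \wrt}
\label{sec:regret}

We first identify the benchmark and show that exploration makes the estimates accurate to a constant. We then bound the reward of one round, and finally sum over rounds.

\noindent\textbf{Oracle value.}
We have $U^*(T,B)=Tv(\rho)$. Indeed, for a feasible policy, the plan $p_{j,k}=\frac1T\sum_t\Prob(A_t=k\mid X_t=j)$ is feasible for $\mathrm{LP}(\rho)$, and the policy earns $T\ip pu$. Conversely, following an optimal plan of $\mathrm{LP}(\rho)$ in every round is feasible.

\noindent\textbf{Sufficient exploration.}
Let $\Dc=\min_{j,\,k\ne l}|c_{j,k}-c_{j,l}|$, let $\Dx$ be the least distance between distinct elements of $\Xi$, and put $L=(\Dc)^2\Dx$. We exclude the trivial case $\Xi=\{0\}$, in which all rewards vanish. Every ratio has absolute value at most $1/\Dc$ and $0\in\Xi$, so $L\le\Dc\le1$. The exploration condition of \cite{wise} is
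\begin{equation}\label{eq:eps}
\epsilon\ \ge\ \Bigl\lceil\frac{K}{(1-\delta)\pi_{\min}}+\log T\cdot\max\Bigl\{\frac1{\delta^2},\ \frac{128K}{(1-\delta)\pi_{\min}L^2}\Bigr\}\Bigr\rceil,\qquad0<\delta<1.
\end{equation}
In \cite{wise}, $\Dx$ is the least distance between two ratios, which must be read as ratios of different pairs for it to be positive. When that gap is positive it equals ours, unless a nonzero ratio is even closer to $0$. Proposition~\ref{prop:zero} shows that this exception has to be counted.

\begin{lemma}[Sufficient exploration]\label{lem:explore}
Suppose that \eqref{eq:eps} holds and $\epsilon\le B$. Let $G$ be the event that, throughout exploitation, every $\bar u_{j,k}$ and $\bar c_{j,k}$ has error less than $L/10$. Then $\Prob(G^c)\le5JK/T$.
\end{lemma}

\begin{proof}
Exploration runs to its end because $\epsilon\le B$. The number of its rounds with context $j$ is binomial with mean $m=\pi_j\epsilon\ge K(1+128L^{-2}\log T)$. By Chernoff's bound, it is below $4m/5$ with probability at most $e^{-m/50}\le T^{-2}$. Otherwise each model is sampled at least $\lfloor4m/(5K)\rfloor\ge100L^{-2}\log T$ times in context $j$. By Hoeffding's inequality, the mean of the first $i\ge100L^{-2}\log T$ samples has error at least $L/10$ with probability at most $2e^{-iL^2/50}\le2T^{-2}$. Take a union bound over the $J$ contexts, and over the $2JK$ statistics and at most $T$ values of $i$.
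\end{proof}

\noindent\textbf{Reward of one round.}
Once the estimates are this accurate, their errors act only as a shift of the budget. The shift is the cost error on the actions that the plan uses.

\begin{lemma}[Budget shift]\label{lem:round}
Suppose that every estimate has error less than $L/10$, and that $p$ solves $\mathrm{LP}(x)$ with statistics $(\bar u,\bar c)$ for some $x\ge0$. Then
\[
\ip pu\ \ge\ v\bigl(x+\ip p{c-\bar c}\bigr).
\]
\end{lemma}

\begin{proof}
The numerator and denominator of each ratio $\xi$ move by less than $L/5\le\Dc/5$. Hence cost differences keep their signs, and the estimated ratio $\bar\xi$ satisfies
\[
|\bar\xi-\xi|<\frac{(1+|\xi|)L/5}{4\Dc/5}\le\frac{\Dx}2 .
\]
So every strict inequality between two ratios, or between a ratio and $0$, also holds for the estimates.

Let $\bar\lambda$ attain the minimum in \eqref{eq:dual} for $(\bar u,\bar c)$. If $\bar\lambda=0$, put $\lambda=0$. Otherwise $\bar\lambda>0$ is the estimated ratio of some pair, and we let $\lambda$ be the true ratio of that pair. In both cases $\lambda\in\Xi$, $\lambda\ge0$ and $\lambda\ip p{\bar c}=\lambda x$. If
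\[
(u_{j,k}-\lambda c_{j,k})-(u_{j,l}-\lambda c_{j,l})=(c_{j,k}-c_{j,l})(\xi_{j,k,l}-\lambda)
\]
is negative, then so is its estimated counterpart, and complementary slackness gives $p_{j,k}=0$. Thus $p$ uses only maximizers of $u_{j,k}-\lambda c_{j,k}$. By \eqref{eq:dual},
\[
\ip pu=\lambda\ip pc+h(\lambda)=\lambda\bigl(x+\ip p{c-\bar c}\bigr)+h(\lambda)\ge v\bigl(x+\ip p{c-\bar c}\bigr).\qedhere
\]
\end{proof}

\noindent\textbf{Accumulation of errors.}
ALP spreads each spending error evenly over the remaining rounds. The dual Hardy inequality controls the result: for $a_1,\dots,a_n\ge0$ and $q\in\{1,2\}$,
\begin{equation}\label{eq:hardy}
\sum_{\tau=1}^n\Bigl(\sum_{i=\tau}^n\frac{a_i}i\Bigr)^q\le q^q\sum_{i=1}^na_i^q .
\end{equation}
To see this, call the inner sum $Z_\tau$, with $Z_{n+1}=0$. Then $\sum_\tau Z_\tau^q=\sum_\tau\tau(Z_\tau^q-Z_{\tau+1}^q)\le q\sum_\tau a_\tau Z_\tau^{q-1}$. This settles $q=1$, and Cauchy--Schwarz finishes $q=2$.

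\begin{theorem}[End-to-end regret of \wrt]\label{thm:main}
If $\epsilon$ satisfies \eqref{eq:eps}, the regret of \wrt is \textup{(1)} $O(\epsilon+\log T)$ in non-boundary cases and \textup{(2)} $O(\epsilon+\sqrt T)$ in boundary cases. In particular, if $\epsilon=O(\log T)$, as with equality in \eqref{eq:eps}, the regret is $O(\log T)$ and $O(\sqrt T)$ respectively.
\end{theorem}

\begin{proof}
Take $q=2$ in case (1) and $q=1$ in case (2), and let $H=\sum_{i=1}^Ti^{-q/2}$. We show that $R=O(\epsilon+H)$. Since $R\le T$, we may assume $\epsilon<B/2$.

Let $\lambda\ge0$ be the right derivative of $v$ at $\rho$. The function $w\mapsto v(\rho)+\lambda(w-\rho)-v(w)$ is Lipschitz and vanishes at $\rho$. In case (1) it vanishes near $\rho$. So in both cases there is a constant $C$ with
\begin{equation}\label{eq:tangent}
v(\rho)-v(w)\le\lambda(\rho-w)+C|w-\rho|^q\qquad\text{for all }w\in\mathbb R.
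\end{equation}

Index the exploitation rounds by the time left, $\tau=n,\dots,1$, where $n=T-\epsilon\ge\epsilon$. In round $\tau$, let $b_\tau$ be the opening budget, $\bar c_\tau$ the cost estimates, $p_\tau$ the plan and $S_\tau$ the cost paid. The plan is null if $b_\tau\le0$. Split the cost as
\[
S_\tau=y_\tau+e_\tau+d_\tau,\qquad y_\tau=\ip{p_\tau}{\bar c_\tau},\qquad e_\tau=\ip{p_\tau}{c-\bar c_\tau}.
\]
The planned cost satisfies $y_\tau\le b_\tau^+/\tau$, where $b^+=\max\{b,0\}$. Given the earlier rounds, the noise $d_\tau$ has mean zero and variance at most $1/4$. Also $|b_n-n\rho|\le\epsilon$.

\emph{Step 1: a lower bound on the budget rate.} Define
\[
x_\tau=\frac{b_n}n-\sum_{s=\tau+1}^n\frac{e_s+d_s}{s-1},\qquad w_\tau=x_\tau+e_\tau .
\]
Then $x_\tau\le b_\tau^+/\tau$ for all $\tau$. This is clear for $\tau=n$, and it passes from $\tau$ to $\tau-1$ because
\[
(\tau-1)x_{\tau-1}=(\tau-1)x_\tau+y_\tau-S_\tau\le b_\tau^+-S_\tau\le b_{\tau-1}^+ .
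\]
On $G$, Lemma~\ref{lem:round} gives $\ip{p_\tau}u\ge v(b_\tau^+/\tau+e_\tau)$; if $b_\tau\le0$, both sides are zero. Since $v$ is nondecreasing and at most $1$, on every sample path
\begin{equation}\label{eq:reward}
\ip{p_\tau}u\ge v(w_\tau)-\mathbf 1_{G^c}.
\end{equation}

\emph{Step 2: $w_\tau$ stays close to $\rho$.} By definition,
\begin{equation}\label{eq:four}
w_\tau-\rho=\Bigl(\frac{b_n}n-\rho\Bigr)-\sum_{s>\tau}\frac{d_s}{s-1}+e_\tau-\sum_{s>\tau}\frac{e_s}{s-1}.
\end{equation}
Each $s$ exceeds exactly $s-1$ values of $\tau$. So when we sum over $\tau$, every $e_s$ except $e_1$ cancels:
\begin{equation}\label{eq:mean}
\sum_\tau\E[\rho-w_\tau]=\E[n\rho-b_n-e_1]\le\epsilon+1 .
\end{equation}
Next we bound $\sum_\tau\E|\cdot|^q$ for each of the four terms in \eqref{eq:four}.
\begin{itemize}
\item The first contributes at most $n(\epsilon/n)^q\le\epsilon$.
\item The second has orthogonal summands, so its second moment is at most $\frac14\sum_{i\ge\tau}i^{-2}\le1/\tau$. It contributes at most $H$.
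\item By Jensen's inequality, $\E|e_\tau|^q\le\E\ip{p_\tau}{|c-\bar c_\tau|^q}$. This is the expected $q$-th power of the cost error at the pair played in round $\tau$. Let $\hat c_{j,k}(i)$ be the mean of the first $i$ costs of $(j,k)$, with $\hat c_{j,k}(0)=0$. Under \wrt every play adds a sample, so each pair is played at most once with each sample size. Hence
\[
\sum_\tau\E|e_\tau|^q\le\sum_{j=1}^J\sum_{k=1}^K\sum_{i=0}^{T}\E|\hat c_{j,k}(i)-c_{j,k}|^q\le JK(1+H)\le2JKH .
\]
\item By \eqref{eq:hardy} with $a_i=|e_{i+1}|$ for $i<n$ and $a_n=0$, the fourth contributes at most four times as much as the third.
\end{itemize}
Therefore $\sum_\tau\E|w_\tau-\rho|^q\le4(\epsilon+11JKH)$.

\emph{Step 3: summing the regret.} Exploration loses at most $\epsilon$. Combining \eqref{eq:reward}, Lemma~\ref{lem:explore}, \eqref{eq:tangent} and Step~2,
\[
R\le\epsilon+T\,\Prob(G^c)+\sum_\tau\E\bigl[v(\rho)-v(w_\tau)\bigr]\le\epsilon+5JK+\lambda(\epsilon+1)+4C(\epsilon+11JKH).\qedhere
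\]
\end{proof}

\noindent\textbf{Deterministic costs.}
Suppose that each pair has a fixed but unknown cost. The two algorithms then coincide whenever exploration samples every pair. For $\epsilon\le B$, this fails with probability at most $JT^{-2}$, by the proof of Lemma~\ref{lem:explore}. In this case Theorem~\ref{thm:main} therefore holds for \wro unchanged.

\section{Counterexamples}
\label{sec:counter}

\subsection{The Printed Theorem Fails}

\noindent\textbf{Instance.}
There is one context and there are three models, with deterministic rewards $\frac12,1,\frac14$. Model~1 costs $\frac18$ or $\frac38$ with equal probability. Models~2 and~3 always cost $1$ and $\frac12$. The six ratios are $-1,\frac12,\frac23,1,\frac32,2$, so $L=1/96$ under both definitions of the gap. Here
\[
v(x)=\min\{2x,\ \tfrac13+\tfrac23x,\ 1\}.
\]
The budget $\rho=\frac34$ is non-boundary, with $U^*=5T/6$. The budget $\rho=\frac14$ is boundary, with $U^*=T/2$.

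\begin{proposition}\label{prop:false}
On this instance, uniformly over $3\le\epsilon\le T$, the regret of \wro is \textup{(1)} $\Omega(\epsilon+T/\epsilon)$ for $\rho=\frac34$ and \textup{(2)} $\Omega(\epsilon+T/\sqrt\epsilon)$ for $\rho=\frac14$.
\end{proposition}

With $\epsilon=\Theta(\log T)$, these bounds are $\Omega(T/\log T)$ and $\Omega(T/\sqrt{\log T})$. For every $\epsilon$ they are $\Omega(\sqrt T)$ and $\Omega(T^{2/3})$. This contradicts both parts of \cite[Theorem~5.3]{wise}.

\begin{proof}
Let $\bar c=\frac14+\theta$ be the frozen estimate for model~1, so that $|\theta|\le\frac18$. Let $n_k$ count the plays of model $k$ over the whole horizon. The exploration costs of model~1 average to $\bar c$, so the total amount debited is $n_1\bar c+n_2+n_3/2$. This amount is at most $B+1$.

Take any slope $\mu$ with $\frac1{2(1-\bar c)}\le\mu\le\frac1{2\bar c}$. The line $x\mapsto\frac12+\mu(x-\bar c)$ lies on or above the points $(0,0)$, $(\bar c,\frac12)$ and $(1,1)$, and at least $\frac14$ above $(\frac12,\frac14)$. Summing over all $T$ rounds gives, on every sample path,
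\begin{equation}\label{eq:line}
\sum_tY_t\le\frac T2+\mu\,(B+1-T\bar c)-\frac{n_3}4 .
\end{equation}

Suppose first that $\epsilon\le T/4$. Then exploration is completed and $n_3\ge\epsilon/6$. The number $N\le\epsilon$ of samples of model~1 is independent of their values. Given $N$, the error $\theta$ is symmetric, with $\E\theta^2=1/(64N)$ and $\E\theta^4\le3(\E\theta^2)^2$. By H\"older's inequality, $\E|\theta|\ge(\E\theta^2)^{3/2}/(\E\theta^4)^{1/2}$. Unconditionally, therefore,
\[
\E\theta^2\ge\frac1{64\epsilon},\qquad\E|\theta|\ge\frac1{8\sqrt{3\epsilon}} .
\]

(1) Choose $\mu=\frac1{2(1-\bar c)}=\frac2{3-4\theta}\le1$. The right side of \eqref{eq:line} is $T-\mu T/4+\mu-n_3/4$. By symmetry,
\[
\E\mu=\E\frac6{9-16\theta^2}\ge\frac23+\frac{32}{27}\E\theta^2\ge\frac23+\frac1{54\epsilon},
\qquad\text{so}\qquad R\ge\frac T{216\epsilon}+\frac\epsilon{24}-1 .
\]

(2) Choose $\mu=\frac43$ if $\theta>0$ and $\mu=\frac45$ otherwise. Both slopes are allowed because $\bar c\le\frac38$. The right side of \eqref{eq:line} is $T/2-T\mu\theta+\mu-n_3/4$. By symmetry,
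\[
\E[\mu\theta]=\frac4{15}\E|\theta|\ge\frac1{52\sqrt\epsilon},
\qquad\text{so}\qquad R\ge\frac T{52\sqrt\epsilon}+\frac\epsilon{24}-\frac43 .
\]

If $\epsilon>T/4$, each model is explored at least $T/12-2$ times, so $\E|\theta|=O(T^{-1/2})$ by Doob's maximal inequality. With the same slopes, the right side of \eqref{eq:line} is $Tv(\rho)+O(T|\theta|+1)-n_3/4$. Hence $R=\Omega(T)$.
\end{proof}

These exponents are sharp (Appendix~\ref{app:frozen}). Debiting the observed costs while leaving the estimates frozen does not restore the theorem either (Appendix~\ref{app:debit}).

\subsection{The Two Corrections to the Exploration Condition}

\noindent\textbf{Exploration must be bounded above.}
Condition~\eqref{eq:eps} is only a lower bound on $\epsilon$. In the instance above, the line $\frac13+\frac23x$ lies on or above every point $(c_k,u_k)$, and $\frac5{12}$ above that of model~3. At either budget, \wrt therefore has $R\ge\frac5{12}\E n_3-\frac23$, and $n_3=\Omega(\epsilon)$. So the term $\epsilon$ in Theorem~\ref{thm:main} cannot be dropped.

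\noindent\textbf{Zero must be counted in the ratio gap.}
The sign of a ratio decides whether a more expensive model is better at all. The order of the ratios among themselves does not determine this sign.

\begin{proposition}\label{prop:zero}
Suppose that $0$ is left out of $\Xi$ in the definition of $\Dx$. There is a non-boundary instance with deterministic costs, and an $\epsilon=\Theta(\log T)$ satisfying \eqref{eq:eps}, for which both algorithms have regret $\Omega(T^{3/4})$.
\end{proposition}

The proof is in Appendix~\ref{app:zero}.

\section{Conclusions and Limitations}

The regret bound stated for \wro fails because its cost estimates are frozen. If the router keeps recording costs, each use of an estimate also improves it. A duality bound for one round and Hardy's inequality then give the rates $O(\log T)$ and $O(\sqrt T)$ together.

\emph{Limitations.} For random costs, Theorem~\ref{thm:main} concerns the repaired algorithm and not the printed one. As in \cite{wise}, the exploration length depends on unknown gaps, the contexts are i.i.d.\ with a known distribution, and there is a single budget. The constant in case~(1) grows as $\rho$ approaches a boundary. Our counterexamples are asymptotic and do not bear on the experiments in \cite{wise}.

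\appendix

\section{Regret of the Unmodified \wro}
\label{app:frozen}

The proof of Theorem~\ref{thm:main} uses nothing from the appendices. Here we adapt it to match the lower bounds of Proposition~\ref{prop:false}.

\begin{proposition}
Under \eqref{eq:eps}, \wro has regret $O(\epsilon+T/\sqrt\epsilon)$. If $\rho$ is non-boundary and the ratios of different pairs are distinct and nonzero, its regret is $O(\epsilon+T/\epsilon)$.
\end{proposition}

These bounds concern reward only. \wro limits the amount it debits, which may differ from the amount it spends.

\begin{proof}
Assume $\epsilon<B/2$ and keep the notation of the proof of Theorem~\ref{thm:main}, with $\bar c$ now frozen. The amount $D_\tau\in[0,1]$ debited in round $\tau$ has conditional mean $y_\tau$. Redefine
\[
x_\tau=\frac{b_n}n-\sum_{s>\tau}\frac{D_s-y_s}{s-1}.
\]
Step~1 holds with $D_\tau$ in place of $S_\tau$. The bounds on the first two terms in Step~2 give
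\begin{equation}\label{eq:x}
\Bigl|\sum_\tau\E[x_\tau-\rho]\Bigr|\le\epsilon,\qquad
\sum_\tau\E|x_\tau-\rho|^q=O\Bigl(\epsilon+\sum_{i\le T}i^{-q/2}\Bigr)\quad(q=1,2).
\end{equation}
The exploration counts are independent of the costs. By the proof of Lemma~\ref{lem:explore}, they are all $\Omega(\epsilon)$ with probability at least $1-JT^{-2}$. So, in the maximum norm,
\begin{equation}\label{eq:c}
\E\|\bar c-c\|^2=O(1/\epsilon),\qquad\|\E\bar c-c\|=O(T^{-2}).
\end{equation}
The first claim now follows from \eqref{eq:reward}, because $v$ is Lipschitz and $|e_\tau|\le\|\bar c-c\|$.

For the second claim, let $v(x;c')$ be \eqref{eq:dual} computed from $(u,c')$, for $\|c'-c\|<L/10$. All these statistics order the ratios and $0$ exactly as $(u,c)$ does. On $G$, so does $(\bar u,\bar c)$. The second half of the proof of Lemma~\ref{lem:round}, with $(u,\bar c)$ as the true statistics, then gives $\ip{p_\tau}u\ge v(b_\tau^+/\tau;\bar c)\ge v(x_\tau;\bar c)$ on $G$.

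Since $\rho$ is non-boundary, a single $\lambda$ attains the minimum in \eqref{eq:dual} at $(\rho;c)$. The same candidate, either $0$ or the ratio of a fixed pair, attains it nearby, and the maximizing actions in $h$ do not change. So $v(x;c')$ is smooth near $(\rho;c)$. It is also $O(1+|x|)$ on its whole domain. Hence, for a linear form $\ell$ and a constant $C>0$,
\[
v(x;c')\ge v(\rho)+\ell(x-\rho,c'-c)-C\bigl(|x-\rho|^2+\|c'-c\|^2\bigr).
\]
The right side is bounded above over all $(x,c')$, so the event $G^c$ costs $O(T\,\Prob(G^c))=O(1)$ in total. Substitute $(x_\tau,\bar c)$, sum over $\tau$, and apply \eqref{eq:x} and \eqref{eq:c}. This gives $R=O(\epsilon+\log T+T/\epsilon)$, and $\log T\le\epsilon$ by \eqref{eq:eps}.
\end{proof}

\section{Debiting Observed Costs Is Not Enough}
\label{app:debit}

Consider the variant whose line~10 is $b\gets b-S_t$, with $\bar c$ still frozen. Use the instance of Section~\ref{sec:counter} with $\rho=\frac14$, $\epsilon=\Theta(\log T)$ and $T$ large. We show that $R=\Omega(T/\sqrt{\log T})$.

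Let $M$ be the expected number of rounds with $A_t\ne1$. Since $u_k\le c_k+\frac14\mathbf 1\{k=1\}$ and the total cost is at most $B+1$, we have $R\ge M/4-1$.

Let $z_t$ be the budget per remaining round at the start of round $t$. In exploitation, model~1 has probability $z_t/\bar c$ if $0\le z_t\le\bar c$, probability $(1-z_t)/(1-\bar c)$ if $\bar c\le z_t\le1$, and probability $0$ otherwise. Given the past, the probability of $A_t\ne1$ is therefore at least
\[
\min\{1,|z_t-\bar c|\}\ge|\theta|-|z_t-\tfrac14| .
\]
For $t\le T/2$ we have $|z_t-\frac14|\le\frac2T\bigl|\sum_{s<t}(S_s-\frac14)\bigr|$. The terms with $A_s=1$ form a martingale, and every term has absolute value at most $1$. Hence $\E|z_t-\frac14|\le2(M+\sqrt T)/T$. Summing over $\epsilon<t\le T/2$ gives
\[
M\ge(T/4-1)\,\E|\theta|-M-\sqrt T .
\]
Since $\E|\theta|\ge1/(8\sqrt{3\epsilon})$, the claim follows.

\section{Proof of Proposition~\ref{prop:zero}}
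\label{app:zero}

Take one context, two models with fixed costs $\frac12$ and $1$, and $\rho=\frac34$. Model~1 always has reward $\frac12$. Model~2 has a Bernoulli reward with mean $\frac12+\gamma$, where $0<\gamma\le\frac14$. The budget is non-boundary and $v(\rho)=(1+\gamma)/2$. The ratios are $1$, $\frac12+\gamma$ and $2\gamma$, so leaving out $0$ gives $L\ge1/16$ for every such $\gamma$.

Let $N$ be the least odd integer for which $\epsilon=2N$ satisfies \eqref{eq:eps} with $\delta=\frac12$ and $L=1/16$. Then $N=\Theta(\log T)$, and $N$ does not depend on $\gamma$. Let $F$ be the event that exactly $(N-1)/2$ of the $N$ exploration rewards of model~2 equal $1$. We have
\[
\Prob(F)=\binom N{(N-1)/2}2^{-N}(1-4\gamma^2)^{(N-1)/2}(1-2\gamma)\ge\frac{(1-4\gamma^2)^{N/2}}{2N+2}.
\]
Fix $\gamma$ small enough that this is at least $T^{-1/4}$ for all large $T$.

On $F$, model~2 appears both worse and more expensive than model~1, so neither algorithm plays it again. Then $\sum_tu_{A_t}\le T/2+\gamma N$. On every sample path, the inequality $u_k\le\frac12-\gamma+2\gamma c_k$ and the spending limit $B+1$ give $\sum_tu_{A_t}\le Tv(\rho)+2\gamma$. Therefore
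\[
R\ge\Prob(F)\,\gamma\,(T/2-N)-2\gamma=\Omega(T^{3/4}).\qquad\qed
\]

\end{document}
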